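# Hardness of Reconstructing Polynomials from Sparse Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of fitting a polynomial of constant degree $d$ over $\mathbb F_2$ to a list of labeled points, given that some linear form agrees with a $1-\varepsilon$ fraction of the labels. Gopalan, Khot and Saket proved that agreement $1-2^{-d}+\delta$ is NP-hard to reach, and Khot improved the bound to $\frac12+\delta$. For $d=1$, Håstad's theorem says more: the problem is hard on points of Hamming weight three.

We determine, for every $d$, how sparse the points can be made. For all constants $\varepsilon,\delta>0$, agreement $\frac12+\delta$ is NP-hard to reach on points of weight $2d+1$. This weight cannot be lowered unless NP = RP. On points of weight at most $2d$, a randomized polynomial-time algorithm reaches agreement $\frac12+\frac1{8\sqrt d}-O(\sqrt\varepsilon)$, and it reaches $1-O_d(\sqrt\varepsilon)$ when $d$ is a power of two. The reduction is deterministic and uses Håstad's theorem as a black box.

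## 1 Introduction

An instance of polynomial reconstruction over $\mathbb F_2$ is a list of points $\mathbf x\in\{0,1\}^n$, each carrying a label $f(\mathbf x)\in\{0,1\}$. We are asked for a polynomial of degree at most $d$ that matches as many labels as possible. Throughout, the promise is that a linear form matches almost all of them.

When $d=1$, each point is a linear equation, and its Hamming weight is the number of unknowns in that equation. The effect of the weight is then well understood. With two unknowns per equation, a nearly satisfying assignment can be found efficiently. With three, it is NP-hard to beat a random assignment. In this paper we locate the weight at which beating a random guess becomes hard for every degree $d$.

### 1.1 Earlier Work

**Linear Equations:** If a $1-\varepsilon$ fraction of a system of two-variable equations can be satisfied, the algorithm of Goemans and Williamson satisfies a $1-O(\sqrt\varepsilon)$ fraction [GW95]. For three variables, Håstad proved the optimal gap of $1-\varepsilon$ versus $\frac12+\delta$ [Hås01].

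**Higher Degrees:** Gopalan, Khot and Saket [GKS10] proved a gap of $1-\varepsilon$ versus $1-2^{-d}+\delta$ against polynomials of degree $d$. They point out that for $d\ge2$ the problem is not an ordinary constraint satisfaction problem. Their reduction enforces consistency by passing to a quotient space, and gives no control over the weight of the points.

Khot obtained the optimal soundness $\frac12+\delta$ using Viola's generator [Vio09]. His proof appears as Theorem B.4 of [BGGS16]. The points in his NO instances fool linear tests, so their average weight is about $n/2$. For $d\ge2$ we know of no earlier NP-hardness result, with any fixed soundness below 1, in which the weight stays bounded as $\varepsilon\to0$.

**Random Instances:** Sparse points do appear in lower bounds based on average-case assumptions about random XOR instances [DLS14]. No polynomial of degree $d$ fits random labels on many more than $n^d$ distinct points, while the known algorithms for refuting random equations of weight $w$ need about $n^{w/2}$ equations [AOW15]. This suggests a transition at $w=2d$, but it does not give NP-hardness.

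### 1.2 Our Results

We write $\mathrm{PolyRec}(d,w)$ for the reconstruction problem with degree bound $d$ on points of weight at most $w$. As in [GKS10], a point may be listed several times, always with the same label. An instance is *$w$-partite* if it comes with a partition of the variables into $w$ blocks such that every point has at most one nonzero coordinate in each block.

**Theorem 1** *For all constants $d\ge1$ and $\varepsilon,\delta>0$, it is NP-hard to tell apart the following two kinds of $(2d+1)$-partite instances of $\mathrm{PolyRec}(d,2d+1)$:*

1. YES INSTANCE: *Some linear form agrees with at least a $1-\varepsilon$ fraction of the labels.*
2. NO INSTANCE: *No polynomial of degree at most $d$ agrees with more than a $\frac12+\delta$ fraction of the labels.*

Theorem 1 contains the hardness results over $\mathbb F_2$ of [GKS10] and of Khot. Its proof uses neither folding nor a pseudorandom generator. Each point constrains only $4^d$ coefficients of the unknown polynomial, so the hard instances are constraint satisfaction problems of fixed arity.

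The next theorem shows that Theorem 1 fails at weight $2d$, unless NP = RP.

**Theorem 2** *There is an absolute constant $C$ such that the following holds for every fixed $d\ge1$. Given an instance of $\mathrm{PolyRec}(d,2d)$ on which some linear form has agreement at least $1-\varepsilon$, one can find in randomized polynomial time a polynomial of degree at most $d$ whose expected agreement is at least*

1. *$1-C\sqrt\varepsilon$, if the instance is $2d$-partite;*
2. *$1-C4^d\sqrt\varepsilon$, if $d$ is a power of two;*
3. *$\frac12+\frac1{8\sqrt d}-C\sqrt\varepsilon$, in all cases.*

On partite instances, and on all instances when $d$ is a power of two, one extra nonzero coordinate thus takes the achievable agreement from nearly 1 to nearly $\frac12$. For other $d$ we do not determine the best agreement on general instances of weight $2d$. All our results are over $\mathbb F_2$.

## 2 Overview of the Reduction

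We view a $w$-partite instance as a game with $w$ provers. A point asks each prover one question, namely which variable of its block is set to 1. A linear form is a strategy in which the provers answer separately and the answers are added. A polynomial of degree $d$ may also add one bit for each *coalition* of at most $d$ provers who pool their questions. In the usual reductions, two provers together can identify the constraint being tested, and can then satisfy it.

**Private Copies of a Hard System:** Start with a system $\mathcal L$ of equations $z(a_1)+z(a_2)+z(a_3)=\beta$ from Håstad's theorem. Given any unknown $X$, multiply every equation by $X$, and treat the products $Xz(a)$ as new unknowns. If $\mathcal L$ is a YES instance, this homogeneous copy is nearly satisfiable for both values of $X$. If $\mathcal L$ is a NO instance, every near-solution has $X=0$.

We attach such a copy to each question, and call the resulting check an *audit*. Honest provers pass audits. In the NO case, audits stop a coalition from making joint use of its members' questions.

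**Removing One Coalition:** To audit a coalition $S$ of size $r$, we give each member its own partner, and all members one common helper. This takes $2r+1$ provers. Each member shares one random pad with its partner and another with the helper. Every other coalition of size at most $r$ is unaffected by some pad, so the Cauchy–Schwarz inequality eliminates it. What remains is a four-query linearity test for each member of $S$.

An audit shows a member's question to other provers, which could help them cheat. We therefore play many copies of the game and audit only a small random fraction of them. A Fourier-analytic lemma carries the effect of the audits over to a copy that is not audited. In that copy, $S$ can be replaced by its proper subsets. Repeating the construction removes all the coalitions.

Several ingredients have earlier sources. Attaching a copy of a system to each of its unknowns resembles the self-composition of nearest codeword instances in [ABSS97]. Adding up independent copies of a game is the direct sum used by Chan [Cha16]. The Cauchy–Schwarz step comes from multiparty communication complexity [BNS92], and the product it leaves is used like a dual function in [GT08]. The empty question $\bot$ below is reminiscent of anchoring [BVY17].

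## 3 Games against Coalitions

A *game* $G$ with $w$ provers is a list of tuples $(q_1,\dots,q_w;y)$ in which the label $y\in\mathbb F_2$ is determined by the questions $q_1,\dots,q_w$. To play it is to pick a uniformly random entry. Its *error* is
$$\mathrm{err}(G)=\min_{A_1,\dots,A_w}\Pr\big[A_1(q_1)+\dots+A_w(q_w)\ne y\big],$$
where each $A_i$ maps questions to $\mathbb F_2$.

Let $\mathcal A$ be a nonempty family of subsets of $[w]$ that is closed under taking subsets. Write $q_T=(q_i)_{i\in T}$, and define
$$\mathrm{bias}_{\mathcal A}(G)=\max_{(F_T)}\Big|\mathbb E\Big[(-1)^y\prod_{T\in\mathcal A}F_T(q_T)\Big]\Big|,$$
where each $F_T$ takes values in $[-1,1]$.

**Lemma 3** *Let $\mathcal A$ consist of all subsets of $[w]$ of size at most $d$. A game $G$ can be converted in polynomial time into a $w$-partite instance on which some linear form has agreement $1-\mathrm{err}(G)$, and every polynomial of degree at most $d$ has agreement at most $\frac12+\frac12\mathrm{bias}_{\mathcal A}(G)$.*

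**Proof:** Introduce a variable $X_{i,q}$ for each prover $i$ and each of its questions $q$. The entry $(q_1,\dots,q_w;y)$ becomes the point supported on $X_{1,q_1},\dots,X_{w,q_w}$, with label $y$. Optimal functions $A_i$ give the linear form $\sum_{i,q}A_i(q)X_{i,q}$.

Given $P$ of degree at most $d$, group its monomials by the set $T$ of blocks that they meet. On our points, the group for $T$ is a function of $q_T$. Hence $(-1)^P=\prod_{T\in\mathcal A}F_T(q_T)$ for suitable $\pm1$-valued functions $F_T$. ∎

We use the following standard consequence of $k$ applications of the Cauchy–Schwarz inequality [BNS92].

**Fact 4** *Let $Y_1,\dots,Y_k$ be independent random variables with finite ranges. Let $H,g_1,\dots,g_k$ be real functions of them, where $|g_i|\le1$ and $g_i$ does not depend on $Y_i$. Then*
$$\Big|\mathbb E\Big[H\prod_ig_i\Big]\Big|^{2^k}\le\mathbb E\prod_{\sigma\in\{0,1\}^k}H(Y_1^{\sigma_1},\dots,Y_k^{\sigma_k}),$$
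*where the $Y_i^0,Y_i^1$ are independent copies of the $Y_i$.*

We write the equation $z(a_1)+z(a_2)+z(a_3)=\beta$ as $e=(a_1,a_2,a_3;\beta)$. We need Håstad's theorem with a separate table for each of the three positions. The routine derivation is in Appendix A.

**Theorem 5** *For every $\alpha>0$, it is NP-hard to tell apart the following two kinds of lists $\mathcal L$ of equations:*

1. YES INSTANCE: *Some assignment $z$ satisfies at least a $1-\alpha$ fraction of $\mathcal L$.*
2. NO INSTANCE: *For all functions $g_1,g_2,g_3$ with values in $[-1,1]$,*
$$\big|\mathbb E_{e\in\mathcal L}\big[(-1)^\beta g_1(a_1)g_2(a_2)g_3(a_3)\big]\big|\le\alpha.$$

In particular, $|\mathbb E(-1)^\beta|\le\alpha$ in a NO instance.

## 4 Pinning Coordinates in the Linearity Test

Let $V=\mathbb F_2^3$, let $B$ be a finite set, and let $f_1,\dots,f_4:V^B\to[-1,1]$. The four-query linearity test evaluates these functions at four random points whose sum is zero. We study what happens when a few coordinates of the four points are fixed to arbitrary values.

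For $I\subseteq B$ and $\tau=(\tau_1,\dots,\tau_4)\in(V^I)^4$, put
$$\Psi_I(\tau)=\mathbb E\prod_{\sigma=1}^4f_\sigma(\tau_\sigma,u_\sigma),$$
where $u_1,\dots,u_4\in V^{B\setminus I}$ are uniform subject to $u_1+\dots+u_4=0$. Let $\mathrm{osc}(I)$ be the maximum of $|\Psi_I(\tau)-\Psi_I(\tau')|$ over all pairs with $\sum_\sigma\tau_\sigma=\sum_\sigma\tau'_\sigma$. The next lemma says that, for a random $I$, only the sum of the pinned values matters.

**Lemma 6** *For every integer $s\ge1$ and every $\gamma>0$ there is $M=M(s,\gamma)\ge s$ with the following property. For all $B$ and $f_1,\dots,f_4$ as above, and every $B_0\subseteq B$ with $|B_0|\ge M$, a uniformly random $s$-element subset $I$ of $B_0$ satisfies $\mathbb E[\mathrm{osc}(I)]\le\gamma$.*

**Proof:** Let $N=8^s$ and $\kappa=\gamma/(16N^{5/2})$. Let $\Gamma$ be the set of characters $\chi$ of $V^B$ with $|\hat f_\sigma(\chi)|\ge\kappa$ for some $\sigma$. By Parseval's identity, $|\Gamma|\le4/\kappa^2$. Put $f_\sigma^\sharp=\sum_{\chi\in\Gamma}\hat f_\sigma(\chi)\chi$.

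Any real functions $g_1,\dots,g_4$ on $V^{B\setminus I}$ satisfy
$$\Big|\mathbb E\prod_\sigma g_\sigma(u_\sigma)\Big|=\Big|\sum_\chi\prod_\sigma\hat g_\sigma(\chi)\Big|\le\|\hat g_1\|_\infty\|g_2\|_2\|g_3\|_2\|g_4\|_2,$$
and likewise with the indices permuted. Fixing the coordinates in $I$ multiplies the $L^2$ norm of a function by at most $\sqrt N$, and its largest Fourier coefficient by at most $N$. The functions $f_\sigma$ and $f_\sigma^\sharp$ have norm at most 1, and their difference has all Fourier coefficients below $\kappa$ in absolute value. So replacing the $f_\sigma$ by the $f^\sharp_\sigma$, one at a time, changes $\Psi_I(\tau)$ by at most $4\kappa N^{5/2}=\gamma/4$ in total.

Call $I$ *good* if no two distinct characters in $\Gamma$ agree on all coordinates outside $I$. Expand the product of the $f_\sigma^\sharp$. A term survives the expectation only if its four characters agree outside $I$, and for good $I$ they must then be equal. The expectation is therefore
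$$\sum_{\chi\in\Gamma}\chi(\tau_1+\dots+\tau_4,\,0)\prod_\sigma\hat f_\sigma(\chi).$$
This depends on $\tau$ only through its sum, so $\mathrm{osc}(I)\le\gamma/2$ for good $I$.

Two distinct characters differ in some coordinate, and $I$ contains that coordinate with probability at most $s/M$. Thus $I$ fails to be good with probability at most $16s/(\kappa^4M)$. Since $\mathrm{osc}(I)\le2$ always, a large enough $M$ gives the lemma. ∎

## 5 Removing a Coalition via Audits

This section proves the inductive step of the reduction.

**Theorem 7** *Let $\mathcal A$ be a family of subsets of $[w]$ closed under taking subsets. Let $S\in\mathcal A$ have maximum size $r$, where $r\ge1$ and $2r+1\le w$. For every $\eta\in(0,1)$ there are constants $t$ and $\alpha_0>0$, and a polynomial-time map $(G,\mathcal L)\mapsto G'$, such that the following hold for all $\alpha\le\alpha_0$:*

1. *If $\mathcal L$ is a YES instance of Theorem 5, then $\mathrm{err}(G')\le t\,(\mathrm{err}(G)+r\alpha)$.*
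2. *If $\mathcal L$ is a NO instance, then $\mathrm{bias}_{\mathcal A}(G')^{2\cdot4^r}\le\mathrm{bias}_{\mathcal A\setminus\{S\}}(G)+\eta$.*

### 5.1 The Audited Game

Rename the provers so that $S=[r]$. The partner of $j\in S$ is prover $r+j$, and the helper is prover $2r+1$.

Fix a basis $p,v_1,v_2$ of $V$. For an equation $e=(a_1,a_2,a_3;\beta)$, let $v_3=v_1+v_2+\beta p$. The vectors $0,p,v_1,v_2,v_3$ are distinct. For a question $q$ of $G$, give each $u\in V$ a name:
$$\mathrm{name}_{q,e}(u)=\begin{cases}\bot&\text{if }u=0,\\ q&\text{if }u=p,\\ (q,a_i)&\text{if }u=v_i,\ i\in\{1,2,3\},\\ (q,e,u)&\text{otherwise.}\end{cases}$$
Names from different lines are treated as different symbols. The analysis uses two properties. The names of $0$ and $p$ do not depend on $e$, and the name of $v_i$ depends on $e$ only through $a_i$.

We now choose the parameters. Let $\theta=\eta/(18r)$ and $s_r=1$. For $j=r,r-1,\dots,1$ in turn:

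- let $\rho_j\le\theta/s_j$ be the reciprocal of an integer;
- let $s_{j-1}\ge s_j$ be so large that a binomial variable with parameters $(s_{j-1},\rho_j)$ is less than $M(s_j,\theta/s_j)$ with probability at most $\theta/s_j$.

Finally, set $t=s_0$ and $\alpha_0=\theta/t$.

> **Algorithm 1** THE AUDITED GAME $G'$:
>
> 1. For each position $c\in[t]$, play $G$ independently to get $(q^c_1,\dots,q^c_w;y^c)$. The label is $y=\sum_cy^c$.
> 2. For each $j\in S$ and $c\in[t]$, independently pick $e_j^c\in\mathcal L$, and put $c$ into the audit set $B_j$ with probability $\rho_j$.
> 3. For each $j\in S$, pick independent uniform pads $\omega_j,\omega'_j\in V^{B_j}$. Set $u_j(c)=p+\omega_j(c)+\omega'_j(c)$ for $c\in B_j$, and $u_j(c)=p$ otherwise.
> 4. Prover $j\in S$ receives the sequence $\big(\mathrm{name}_{q_j^c,e_j^c}(u_j(c))\big)_{c\in[t]}$.
> 5. Prover $i\notin S$ receives $(q_i^c)_{c\in[t]}$. In addition, for each $j\in S$, the partner $r+j$ and the helper both receive $B_j$ and $(q_j^c,e_j^c)_{c\in B_j}$. The partner also receives $\omega_j$, and the helper also receives $\omega'_j$.

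Write $Q_i$ for the whole question of prover $i$. Together the questions determine every $q_i^c$, and hence the label. All parameters are constants, so $G'$ can be listed in polynomial time.

**Proof of Theorem 7, part 1:** Let $A_1,\dots,A_w$ be optimal for $G$, and let $z$ satisfy a $1-\alpha$ fraction of $\mathcal L$. For a question $q$ of prover $j\in S$ and an equation $e$, define a linear map $\lambda_{j,q,e}:V\to\mathbb F_2$ by
$$p\mapsto A_j(q),\qquad v_1\mapsto A_j(q)z(a_1),\qquad v_2\mapsto A_j(q)z(a_2).$$

Prover $j$ assigns to the names $\bot$, $q$, $(q,a)$ and $(q,e,u)$ the values $0$, $A_j(q)$, $A_j(q)z(a)$ and $\lambda_{j,q,e}(u)$ respectively. It answers with the sum of the values of its $t$ names. If $z$ satisfies $e$, then $\lambda_{j,q,e}(v_3)=A_j(q)z(a_3)$. In that case the name of every $u\in V$ has value $\lambda_{j,q,e}(u)$.

Prover $i\notin S$ answers with $\sum_cA_i(q_i^c)$, plus the image under $\lambda_{j,q_j^c,e_j^c}$ of each pad entry $\omega_j(c)$ or $\omega'_j(c)$ that it holds.

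Suppose that $z$ satisfies all $rt$ equations. Then the pads cancel, and the answers add up to $\sum_c\sum_iA_i(q_i^c)$. This equals $y$ if the $A_i$ win all $t$ plays of $G$. A union bound completes the proof. ∎

### 5.2 Isolating the Coalition

From now on $\mathcal L$ is a NO instance. Fix functions $F_T$ attaining $\mathrm{bias}_{\mathcal A}(G')$, and define
$$H(Q_S)=\mathbb E\Big[(-1)^y\prod_{T\ne S}F_T(Q_T)\ \Big|\ Q_S\Big].$$
Extend $H$ by zero to tuples of name sequences that never occur. Then $|H|\le1$.

Consider the following experiment. Run Steps 1 and 2 once, and draw each of the $2r$ pads twice. The four combinations of $\omega_j$ and $\omega'_j$ give prover $j$ four questions $Q_j^1,\dots,Q_j^4$. At a position in $B_j$, the four underlying vectors are uniform subject to having sum zero. At any other position they are $(p,p,p,p)$. Let
$$\Lambda_0=\mathbb E\prod_{\sigma\in[4]^r}H(Q_1^{\sigma_1},\dots,Q_r^{\sigma_r}).\tag{1}$$

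**Lemma 8** $\mathrm{bias}_{\mathcal A}(G')^{2\cdot4^r}\le\Lambda_0$.

**Proof:** The bias equals $|\mathbb E[HF_S]|$, so its square is at most
$$\mathbb E[H^2]=\mathbb E\Big[H(Q_S)\,(-1)^y\prod_{T\ne S}F_T(Q_T)\Big].$$
Condition on Steps 1 and 2. The label is then fixed, and the $2r$ pads are independent. The pad $\omega_j$ affects only the provers $\{j,r+j\}$, and $\omega'_j$ affects only $\{j,2r+1\}$.

Suppose that $T\in\mathcal A$ meets all these pairs. The $r$ pairs $\{j,r+j\}$ are disjoint and $|T|\le r$, so $2r+1\notin T$. Then $T$ must contain every $j\in S$, which forces $T=S$.

Thus each $F_T$ with $T\ne S$ is independent of some pad. Apply Fact 4 with $k=2r$, and average over the conditioning using Jensen's inequality. ∎

### 5.3 Erasing a Position

Independently of the experiment, choose sets
$$[t]=I_0\supseteq I_1\supseteq\dots\supseteq I_r,$$
where $I_j$ is a uniformly random $s_j$-element subset of $I_{j-1}$.

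Let $\Lambda_j$ be the expectation (1) after the following change: for every $i\le j$, the entries of $Q_i^2,Q_i^3,Q_i^4$ at the positions in $I_i$ are replaced by $\bot$. The questions $Q_i^1$ are never changed. The next lemma is the only place where we use that $\mathcal L$ is a NO instance.

**Lemma 9** *For each $j\in[r]$, $|\Lambda_j-\Lambda_{j-1}|\le17\theta$.*

**Proof:** Fix the outcome of Step 1, the sets $I_0,\dots,I_{j-1}$, and the equations, audit sets and pads of all $i\in S\setminus\{j\}$. We prove the bound conditioned on these choices.

Group the factors of (1) by the value of $\sigma_j$. The product defining $\Lambda_{j-1}$ then takes the form $\prod_{\sigma=1}^4h_\sigma(Q_j^\sigma)$, for fixed functions $h_\sigma$ with values in $[-1,1]$. The product defining $\Lambda_j$ is the same, evaluated after the erasure for $j$.

Write $I=I_j$, $s=s_j$ and $B=B_j\cup I$. Given $B$ and the equations $e_j^c$, define $f_\sigma:V^B\to[-1,1]$ as follows. Extend the input by $p$ outside $B$, replace the entry at each position $c$ by its name with respect to $(q_j^c,e_j^c)$, and apply $h_\sigma$. Let $\Psi_I$ and $\mathrm{osc}(I)$ be as in Section 4.

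*The pinned set is random.* For sets $I^*\subseteq B^*\cap I_{j-1}$ with $|I^*|=s$, we have
$$\Pr[I=I^*,\ B=B^*]=\binom{s_{j-1}}{s}^{-1}\rho_j^{|B^*|-s}(1-\rho_j)^{t-|B^*|}.$$
This does not depend on $I^*$. So, given $B$ and the equations, $I$ is a uniformly random $s$-element subset of $B\cap I_{j-1}$. By the choice of $s_{j-1}$, that set has at least $M(s,\theta/s)$ elements, except with probability at most $\theta/s$. Lemma 6 gives
$$\mathbb E[\mathrm{osc}(I)]\le3\theta/s.\tag{2}$$

*The hybrids.* Let $I=\{c_1<\dots<c_s\}$, and define the following values of $\Psi_I$:

- $\psi_*$ has every position pinned to $(p,p,p,p)$;
- $\psi_k$, for $0\le k\le s$, has $c_1,\dots,c_k$ pinned to $(p,0,0,0)$ and the other positions pinned to $(0,0,0,0)$.

Unless $B_j$ meets $I$, the entries on $I$ in $\Lambda_{j-1}$ are those of $\psi_*$, and the entries on $I$ in $\Lambda_j$ are those of $\psi_s$. The exception has probability at most $\rho_js\le\theta$. Also, the pins of $\psi_*$ and $\psi_0$ both sum to zero. Hence
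$$|\Lambda_{j-1}-\mathbb E\psi_*|\le2\theta,\qquad|\mathbb E\psi_*-\mathbb E\psi_0|\le3\theta,\qquad|\mathbb E\psi_s-\Lambda_j|\le2\theta.\tag{3}$$

*One step.* Fix $k\in[s]$, and let $e=e_j^{c_k}=(a_1,a_2,a_3;\beta)$. Let $\phi_k$ be the value of $\Psi_I$ with the pins of $\psi_{k-1}$, except that $c_k$ is pinned to $(v_1,v_2,v_3,0)$. These four vectors sum to $\beta p$. Reading $\beta$ as the integer 0 or 1, we get
$$|\phi_k-\psi_{k-1+\beta}|\le\mathrm{osc}(I).\tag{4}$$

Now fix $I$, $B$ and all the equations except $e$, which remains uniform in $\mathcal L$. The four names at position $c_k$ in $\phi_k$ are $(q,a_1)$, $(q,a_2)$, $(q,a_3)$ and $\bot$, where $q=q_j^{c_k}$. No other entry depends on $e$. So $\phi_k$ is an average, over the pads outside $I$, of products $g_1(a_1)g_2(a_2)g_3(a_3)$ of functions bounded by 1. Since $\mathcal L$ is a NO instance,
$$\big|\mathbb E_e[(-1)^\beta\phi_k]\big|\le\alpha.$$
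Neither $\psi_{k-1}$ nor $\psi_k$ depends on $e$, so
$$\mathbb E_e\big[(-1)^\beta\psi_{k-1+\beta}\big]=\frac{\psi_{k-1}-\psi_k}2+\frac{\psi_{k-1}+\psi_k}2\,\mathbb E_e(-1)^\beta.$$
The last term is at most $\alpha$ in absolute value. Combining these with (2) and (4) gives
$$|\mathbb E\psi_{k-1}-\mathbb E\psi_k|\le4\alpha+6\theta/s\le10\theta/s.$$
Summing over $k$ and adding (3) proves the lemma. ∎

### 5.4 Recovering a Strategy for the Original Game

**Lemma 10** $\Lambda_r\le\mathrm{bias}_{\mathcal A\setminus\{S\}}(G)+r\theta$.

**Proof:** Fix the sets $I_j$, and let $I_r=\{c\}$. Put $Q=(Q_j^1)_{j\in S}$. Let $R$ consist of the entries, before erasure, of all the $Q_j^2,Q_j^3,Q_j^4$ at positions other than $c$.

After the erasures, each $Q_j^2,Q_j^3,Q_j^4$ has $\bot$ at position $c$. So the product of the factors with $\sigma\ne(1,\dots,1)$ is a function $W(Q,R)$. The quantity to be bounded is $\mathbb E[H(Q)W(Q,R)]$. Every factor of $W$ has $\sigma_j\ne1$ for some $j$, and therefore ignores the entry of $Q_j^1$ at position $c$.

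Different positions of the experiment are independent. Hence the conditional law of $R$ given $Q$ depends only on the entries of $Q$ outside $c$. Now play $G'$, and use fresh randomness to draw $R$ from this conditional law, with $Q_S$ in place of $Q$. The pair $(Q_S,R)$ has the same law as $(Q,R)$. By the definition of $H$,
$$\mathbb E[H(Q)W(Q,R)]=\mathbb E\Big[(-1)^y\,W(Q_S,R)\prod_{T\ne S}F_T(Q_T)\Big].$$

Fix $R$ and all the choices of Algorithm 1 at positions other than $c$. The choices at $c$ are independent of these. With probability at least $1-r\theta$, position $c$ lies in no audit set. Conditioned on this event, $(q_1^c,\dots,q_w^c;y^c)$ is a play of $G$, each $Q_i$ is a function of $q_i^c$, and $y$ equals $y^c$ plus a constant.

Each factor of $W$ is now a function of $q^c_{S\setminus\{j\}}$ for some $j\in S$, and can be absorbed into $F_{S\setminus\{j\}}$. The conditional expectation is therefore at most $\mathrm{bias}_{\mathcal A\setminus\{S\}}(G)$ in absolute value. ∎

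**Proof of Theorem 7, part 2:** By Lemmas 8, 9 and 10,
$$\mathrm{bias}_{\mathcal A}(G')^{2\cdot4^r}\le\Lambda_0\le\Lambda_r+17r\theta\le\mathrm{bias}_{\mathcal A\setminus\{S\}}(G)+18r\theta,$$
and $18r\theta=\eta$. ∎

## 6 The Reduction from Linear Equations

**Proof of Theorem 1:** Assume $\delta<1$, and let $w=2d+1$. List the nonempty subsets of $[w]$ of size at most $d$ as $S_1,\dots,S_K$, in order of nondecreasing size. Put $\mathcal A_k=\{\emptyset,S_1,\dots,S_k\}$. Each $\mathcal A_k$ is closed under taking subsets, and $S_k$ has maximum size in it. Define
$$\delta_K=\delta,\qquad\delta_{k-1}=\tfrac12\,\delta_k^{2\cdot4^d}.$$

Let $G_0$ be the game in which $y$ is a uniform bit and every prover is told $y$. Then $\mathrm{err}(G_0)=0$ and $\mathrm{bias}_{\mathcal A_0}(G_0)=0$.

Given a list $\mathcal L$, obtain $G_k$ from $G_{k-1}$ by applying Theorem 7 with $\mathcal A_k$, $S_k$ and $\eta=\delta_{k-1}$. The constants $t$ and $\alpha_0$ of these $K$ steps depend only on $d$ and $\delta$. Since $K$ is a constant, $G_K$ is built in polynomial time.

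Take $\mathcal L$ from Theorem 5, with $\alpha$ smaller than every $\alpha_0$. In the YES case, part 1 of Theorem 7 gives $\mathrm{err}(G_K)\le C_{d,\delta}\,\alpha$ for some constant $C_{d,\delta}$. We choose $\alpha$ so that this is at most $\varepsilon$.

In the NO case, $\mathrm{bias}_{\mathcal A_k}(G_k)\le\delta_k$ by induction on $k$. Indeed, with $r=|S_k|\le d$, part 2 gives
$$\mathrm{bias}_{\mathcal A_k}(G_k)^{2\cdot4^r}\le2\delta_{k-1}=\delta_k^{2\cdot4^d}\le\delta_k^{2\cdot4^r}.$$
Applying Lemma 3 to $G_K$ completes the proof. ∎

## 7 Algorithms for Points of Weight at most 2d

The algorithms split each point into two parts and treat each part as a single unknown, as is done in refuting random XOR instances [AOW15]. They rely on the following form of the Goemans–Williamson guarantee [GW95].

**Fact 11** *Suppose that a system of at most $m$ two-variable equations over $\mathbb F_2$ has an assignment violating at most $\varepsilon m$ of them. Then one can find in randomized polynomial time an assignment violating $O(\sqrt\varepsilon)\,m$ of them in expectation.*

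Color the variables red and blue. For a point $\mathbf x$, let $K$ and $L$ be the red and blue parts of its support, and call $\mathbf x$ *balanced* if $|K|,|L|\le d$.

> **Algorithm 2** FITTING THE BALANCED POINTS:
>
> 1. For each balanced point, write the equation $z_K+z'_L=f(\mathbf x)$. Solve this system using Fact 11, and set unused unknowns to 0.
> 2. Interpolate a polynomial $P_{\rm red}$ of degree at most $d$ in the red variables, taking the value $z_K$ at the indicator of each red set $K$ with $|K|\le d$. Define $P_{\rm blue}$ from $z'$ in the same way.
> 3. Output $P_{\rm red}+P_{\rm blue}$.

The interpolation is possible because the values of a degree-$d$ polynomial on the points of weight at most $d$ can be prescribed freely. Let $m$ be the number of points. The promised linear form gives an assignment violating at most $\varepsilon m$ equations. So the output errs on $O(\sqrt\varepsilon)\,m$ balanced points in expectation.

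**Proof of Theorem 2:**

*Part 1.* Color $d$ blocks red and the other $d$ blue. Every point is then balanced.

*Part 2.* Introduce an unknown $z_K$ for each set $K$ of at most $d$ variables. For each point $\mathbf x\ne0$ and each unordered split $\{K,L\}$ of its support with $|K|,|L|\le d$, write the equation $z_K+z_L=f(\mathbf x)$. One part of a split may be empty. There are at most $4^d$ equations per point. By Fact 11, we can satisfy all the equations of all but $O(4^d\sqrt\varepsilon)\,m$ points in expectation. Output
$$P(\mathbf x)=\sum_{|K|\le d}z_K\binom{2d-|\mathbf x|}{d-|K|}\prod_{i\in K}x_i\pmod2 .$$
The binomial coefficient is an integer-valued polynomial in $|\mathbf x|$ of degree $d-|K|$. Its multilinear expansion therefore has integer coefficients and degree at most $d-|K|$. Hence $\deg P\le d$.

Let $\mathbf x$ have weight $k\in[1,2d]$, and suppose that all its equations hold. The two parts of a split with $|K|,|L|\le d$ have the same coefficient, since $(d-|K|)+(d-|L|)=2d-k$. If $|L|>d$, the coefficient of $K$ is zero. By Vandermonde's identity,
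$$P(\mathbf x)=f(\mathbf x)\cdot\frac12\sum_i\binom ki\binom{2d-k}{d-i}=f(\mathbf x)\cdot\frac12\binom{2d}d\pmod2.$$
The integer $\frac12\binom{2d}d$ is odd when $d$ is a power of two, so $P(\mathbf x)=f(\mathbf x)$. Finally $P(0)=0$, which is also the value of the promised linear form. So the origin accounts for at most $\varepsilon m$ further errors.

*Part 3.* Run Algorithm 2 with a uniformly random coloring. To keep the unbalanced points from cancelling the gain, add one of the following two masks to the output, each with probability $\frac12$:
$$Z_1=\sum_{J}b_J\prod_{i\in J}x_i,\qquad Z_2=\sum_{i=1}^db_i\left(\binom{|K|}i+\binom di\right).$$
Here $J$ ranges over the monochromatic sets of $d$ variables, and the $b$'s are independent uniform bits. Both masks have degree at most $d$, because $\binom{|K|}i$ is the $i$th elementary symmetric polynomial in the red variables.

At a given point, a mask is either a uniform bit or zero for all choices of the $b$'s. In the second case call the point *unmasked*.

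- For $Z_1$, a point is unmasked exactly when $|K|,|L|\le d-1$.
- For $Z_2$, a point is unmasked exactly when $|K|=d$. Indeed, by Lucas' theorem an unmasked point has $|K|\equiv d$ modulo the least power of two exceeding $d$, and $0\le|K|\le2d$.

In both cases, unmasked points are balanced.

Let $\gamma_d=\binom{2d}d4^{-d}\ge\frac1{2\sqrt d}$. Over the random coloring, a point of weight at most $2d-2$ is unmasked for $Z_1$ with probability at least $\binom{2d-2}{d-1}4^{1-d}\ge\gamma_d$. A point of weight $2d-1$ or $2d$ is unmasked for $Z_2$ with probability exactly $\gamma_d$.

So every point is unmasked with probability at least $\gamma_d/2$, and is otherwise matched with probability $\frac12$. The expected agreement is at least $\frac12+\gamma_d/4-O(\sqrt\varepsilon)$. ∎

## A Håstad's Theorem with Three Tables

Håstad [Hås01] proves the following for every $\gamma>0$. Given equations over $\mathbb F_2$, each in exactly three distinct variables, it is NP-hard to decide whether some assignment satisfies at least a $1-\gamma$ fraction of them, or every assignment satisfies at most a $\frac12+\gamma$ fraction.

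**Proof of Theorem 5:** Take $\gamma=\alpha/9$, and let $\mathcal L$ list each equation under all six orderings of its variables. The YES case is unchanged. The trilinear form
$$\Phi(g_1,g_2,g_3)=\mathbb E_{e\in\mathcal L}\big[(-1)^\beta g_1(a_1)g_2(a_2)g_3(a_3)\big]$$
is now symmetric.

In the NO case, $\Phi(g,g,g)\le2\gamma$ for every $\pm1$-valued $g$. Replacing $g$ by $-g$ bounds the absolute value as well. The three variables of each equation are distinct, so independent rounding extends the bound to all $g$ with values in $[-1,1]$.

Given $g_1,g_2,g_3$, choose independent uniform signs $\xi_1,\xi_2,\xi_3$, and put $g=\frac13\sum_i\xi_ig_i$. Then
$$\mathbb E_\xi\big[\xi_1\xi_2\xi_3\,\Phi(g,g,g)\big]=\tfrac6{27}\,\Phi(g_1,g_2,g_3).$$
Hence $|\Phi(g_1,g_2,g_3)|\le9\gamma=\alpha$. ∎
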